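# EXPONENTIAL MOMENTS, FLUID MODELS AND LINEAR PROGRAMS: A CONVERSE STABILITY THEOREM FOR MARKOVIAN QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study open multiclass networks with Poisson arrivals, exponential services, Markovian routing, pre-emptive scheduling, and any number of machines, each with load below one. We prove that three properties are equivalent: every stationary non-idling policy has a finite exponential moment in steady state; the non-idling fluid model is stable; and some member of an explicit sequence of linear programs, which refines the Performance LP of Kumar and Meyn, has a finite value. When these properties hold, the programs converge exponentially fast in their order to the exact best and worst mean costs.

The exponential moment cannot be replaced by positive recurrence, or by moments of all orders. We give a re-entrant line with three machines and five buffers whose fluid model is not stable, although a moment $E\exp(\theta\sqrt{|x|})$ is bounded uniformly over all stationary non-idling policies.

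The equivalence of exponential moments and fluid stability also holds under buffer priorities, for the class of policies that obey the priorities asymptotically. In that case the linear programming test includes a copositivity condition.

## 1 Introduction

Kumar and Meyn [1] found that the linear program which bounds the mean population of a queueing network [2, 3] is dual to one which searches for a quadratic Lyapunov function [4]. They deduced that if this Performance LP is bounded, then every stationary non-idling policy is geometrically ergodic and has an exponential moment. They also showed that the fluid model of Rybko and Stolyar [5] and Dai [6] is then stable. They left open what can be said when the program is unbounded. Behind this lies a broader question: exactly which property of the stochastic network do such programs, and fluid models, test?

For two machines, stability of the non-idling fluid model is characterized by a linear program [7] and, for deterministic routes, by explicit inequalities [8]. The associated piecewise linear Lyapunov functions [9] give geometric tail bounds [10]. For three machines that program is no longer exact [11].

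The converse theorems of Meyn [12], Dai [13], and Puhalskii and Rybko [14] assume that a whole family of fluid limits is unstable. The closest result to ours is that of Gamarnik and Hasenbein [15], who allow general distributions subject to large deviation bounds. From a fluid solution that leaves the origin, they construct a policy that is not rate stable. They need two machines, or a finite decomposition property of fluid paths, and their theorem does not cover fluid models that fail to drain without diverging. For an individual policy, stability of the network is not determined by the fluid model [16, 17], and stability of the fluid limits does not give an exponential moment [18].

Our results, all for Markovian networks with loads below one, are as follows.

- (i) If every stationary non-idling policy has some exponential moment, then the fluid model is stable (Theorem 3). There is no restriction on the number of machines or on the fluid paths, and no uniformity over policies is assumed.
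- (ii) Fluid stability is equivalent to each of three properties, required of every such policy: an exponential moment, geometric ergodicity, and a Lipschitz solution of Foster's criterion (Theorem 5). Statements (i) and (ii) also hold for buffer priority fluid models and the policies that obey the priorities asymptotically.
- (iii) We define a Performance LP and a dual Drift LP of each order $d$. The non-idling fluid model is stable if and only if one of these Performance LPs has a finite value. With priorities, the criterion is a copositive solution of one of the Drift LPs (Theorem 7).
- (iv) If the fluid model is stable, the gap between the bound of order $d$ and the exact extremal cost is exponentially small in $d$ (Theorem 8).
- (v) Stability under all stationary non-idling policies does not imply stability of the fluid model, even if all moments are bounded uniformly over the policies (Theorem 9).

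The proof of (i) does not try to follow an unstable fluid path. It considers the exponential rate at which distant states become hard to reach when the scheduler tries to reach them. This is a controlled version of the quasi-potential of Freidlin and Wentzell [19]. A perturbation of size $\epsilon$ in the rates costs order $\epsilon^2$, but can push the state outward at speed $\epsilon$. This forces the quasi-potential to decrease strictly along every fluid solution.

Other ingredients adapt known ideas. The smoothing in Section 5 follows the approach of Dupuis and Williams [20] and Clarke, Ledyaev and Stern [21]; Schönlein [22] treats fluid networks under an extra hypothesis on trajectories. Piecewise quadratic and other enlarged families of test functions have been used for performance bounds by Morrison and Kumar [23] and Veatch [24].

## 2 The Open Network and Its Fluid Model

There are $L$ buffers, and buffer $b_i$ is served by machine $\sigma(i)$. Parts arrive at $b_i$ from outside as a Poisson process of rate $\lambda_i\ge0$, with $\lambda_1>0$. Service times at $b_i$ are exponential with rate $\mu_i$. A part leaving $b_i$ joins $b_j$ with probability $p_{ij}$, and exits with probability $p_{i0}$. All these primitives are independent. Service may be shared and pre-empted.

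The matrix $P=[p_{ij}]_{i,j\geq 1}$ has spectral radius less than one. Put $R:=\mathrm{Id}-P^T$ and $\gamma:=R^{-1}\lambda$. We assume throughout that $\gamma_i>0$ for all $i$, and that
$$\rho_\sigma:=\sum_{\sigma(i)=\sigma}\gamma_i/\mu_i<1\quad\text{for every machine }\sigma.$$
Write $|x|$ for the $\ell_1$ norm, $I(x):=\{i:x_i>0\}$, and $\Delta:=\{\xi\in\mathbb R^L_+:|\xi|=1\}$. The letters $C$ and $b$ denote finite constants that may change from one formula to another.

### 2.1 Policies

Fix a strict partial order $\succ$ that relates only buffers at the same machine. We read $j\succ i$ as "$b_j$ has priority over $b_i$." The principal case is that of *no priorities*, where the relation is empty.

An allocation $w\in\mathbb R_+^L$ is *non-idling* at $x\in\mathbb Z_+^L$ if it vanishes on empty buffers and sums to one at each nonempty machine. For $0\le\delta\le1$ define the nonempty polytope
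$$N_\delta(x):=\{w\text{ non-idling at }x:\ w_ix_j\le\delta|x|\text{ whenever }j\succ i\}.$$
A *policy* is a map $x\mapsto w(x)$ into non-idling allocations. It is *strict* if $w(x)\in N_0(x)$ for all $x$. It belongs to the class $\Pi$ if, for each $\delta>0$, one has $w(x)\in N_\delta(x)$ for all but finitely many $x$. Thus $\Pi$ allows, for example, priorities with safety stocks of size $o(|x|)$. **With no priorities, both classes consist of all stationary non-idling policies.**

With $e_0:=0$, the generator and the mean velocity under $w$ are
$$\mathcal L_wf(x):=\sum_i\lambda_i[f(x+e_i)-f(x)]+\sum_i\mu_iw_i\sum_{j=0}^Lp_{ij}[f(x-e_i+e_j)-f(x)],$$
$$v(w):=\lambda-R(\mu w),\qquad\text{where }(\mu w)_i:=\mu_iw_i.$$
Except in Section 8, the time unit is chosen so that $\sum_i(\lambda_i+\mu_i)=1$. The uniformized chain $x(k)$ has transition operator $\mathrm{Id}+\mathcal L_w$. A *$\delta$-control* chooses at each step an allocation in $N_\delta(x(k))$, possibly using the past.

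At every nonzero state some buffer receives allocation at least $1/L$, and its part may advance along a shortest route to the exit. Hence, from any finite set, the origin is reached within a fixed number of steps with probability bounded below, uniformly over controls. The origin also has a self-loop. So the invariant distribution $\pi$ of a policy, if it exists, is unique and has $\pi(0)>0$. The policy *has an exponential moment* if $\pi$ exists and $\sum_x\pi(x)e^{\theta|x|}<\infty$ for some $\theta>0$.

### 2.2 The Fluid Model

For a set $I$ of buffers, let $W(I)$ consist of all $w\ge0$ such that

- $\sum_{\sigma(i)=\sigma}w_i\le1$ for every $\sigma$, with equality if $\sigma$ serves a buffer in $I$;
- $w_i=0$ whenever $j\succ i$ for some $j\in I$.

This is a nonempty product of simplices with 0–1 vertices, and it shrinks as $I$ grows. Note that $N_0(x)\subset W(I(x))$.

A *fluid solution* is a Lipschitz path $\phi$ in $\mathbb R_+^L$ such that
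$$\dot\phi(t)\in v\big(W(I(\phi(t)))\big)\quad\text{for almost every }t.\tag{1}$$
With no priorities this is the usual non-idling fluid model. With a total order at each machine it is the usual buffer priority fluid model. Fluid limits of strict policies satisfy (1); see [6]. In particular, a solution on a bounded interval extends to $[0,\infty)$.

The fluid model is *stable* if there is a $T_0$ such that every solution has $\phi(t)=0$ for $t\ge T_0|\phi(0)|$.

## 3 The Decay Rate Implied by Exponential Moments

Fix $\delta\in(0,1]$ and an integer $n\ge0$. For $|y|>n$, let $H(y)$ be the supremum over $\delta$-controls of the probability that the chain started at $(n+1)e_1$ visits $y$ before $\{|x|\le n\}$.

We first observe that nearby states are almost equally hard to reach. If $x_i>0$, some $w\in N_\delta(x)$ has $w_i\ge\delta$: mix a strict allocation, with weight $1-\delta$, and a non-idling allocation that serves $b_i$ at full rate. Therefore a part can be added to any buffer, or removed from any nonempty buffer, by at most $L$ prescribed transitions, each of probability bounded below.

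To go from $x$ to $y$, make all the additions first and then all the removals. This gives a constant $K=K(\delta)$ with the following property:
$$\text{if }|x|,|y|>n,\text{ some $\delta$-control leads from }x\text{ to }y\text{ within }\{|\cdot|>n\}\text{ with probability}\ge e^{-K|x-y|}.\tag{2}$$
By concatenating controls, $H(y)\ge e^{-K|x-y|}H(x)$.

Define the *decay rate*
$$u(\xi)=u_{\delta,n}(\xi):=\liminf_{m\to\infty}-\frac1m\log H(\lfloor m\xi\rfloor)\quad\text{for }\xi\in\mathbb R_+^L\setminus\{0\},$$
where $m$ is real, and put $u(0):=0$. Then $u$ is nonnegative, $K$-Lipschitz, and positively homogeneous of degree one.

**Theorem 1** *Suppose every policy in $\Pi$ has an exponential moment. Then there are $\delta$ and $n$ such that $\min_{\Delta}u_{\delta,n}>0$.*

**Proof.** Suppose that every $u_{\delta,n}$ has a zero on $\Delta$. Then for all $\delta$, $n$ and $\epsilon>0$ there are arbitrarily large $y$ with $H(y)\ge e^{-\epsilon|y|}$. We can therefore choose $0=n_0<n_1<\cdots$ recursively, with $n_k>n_{k-1}+1$, so that

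- $\lambda_1^{\,n_{k-1}+1}\ge e^{-n_k/k}$;
- some $(1/k)$-control started at $(n_{k-1}+1)e_1$ reaches population $n_k$ before population $n_{k-1}$ with probability at least $e^{-n_k/k}$.

Maximizing the latter probability is a decision problem on the finite shell $n_{k-1}<|x|<n_k$. The transition probabilities are affine in $w$, which ranges over a polytope, so there are in effect finitely many actions. Hence a stationary rule is optimal [25, Ch. 7].

Use that rule on the $k$-th shell, for every $k$, and use any strict rule on the remaining states. This defines one policy in $\Pi$.

Start it at the origin. If the first $n_{k-1}+1$ transitions are arrivals at $b_1$, the state is then $(n_{k-1}+1)e_1$. So the chain reaches population $n_k$ before returning to the origin with probability at least $e^{-2n_k/k}$. The cycle formula for the invariant distribution gives
$$\pi\{|x|=n_k\}\ge\pi(0)e^{-2n_k/k}\quad\text{for all }k.$$
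Thus this policy has no exponential moment, a contradiction. $\square$

## 4 The Decay Rate Is a Lyapunov Function: Stability of the Fluid Model

The next estimate says that adding an outward velocity $\epsilon\xi$ to a fluid velocity costs only order $\epsilon^2$. Since $\gamma>0$, we may fix $\kappa>0$ such that $R^{-1}\xi\le\kappa\gamma$ for all $\xi\in\Delta$.

**Theorem 2** *Let $u=u_{\delta,n}$, $\xi\in\Delta$, $I=I(\xi)$ and $w\in W(I)$. Suppose $v=v(w)$ satisfies $v_i=0$ for $i\notin I$. If $0<\epsilon\le\delta/\kappa$, then for all sufficiently small $t>0$,*
$$u\big(\xi+t(v+\epsilon\xi)\big)\le u(\xi)+\kappa^2\epsilon^2t.\tag{3}$$

**Proof.** *Step 1: perturbed rates.* Put $r:=\kappa\gamma-R^{-1}\xi$, so that $0\le r\le\kappa\gamma$. Define
$$s_\sigma:=1+\epsilon\sum_{\sigma(i)=\sigma}\frac{r_i}{\mu_i},\qquad\lambda':=(1+\kappa\epsilon)\lambda,\qquad\mu_i':=s_{\sigma(i)}\mu_i,\qquad w_i':=\frac{w_i+\epsilon r_i/\mu_i}{s_{\sigma(i)}}.$$
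Every rate has been multiplied by a factor in $[1,1+\kappa\epsilon]$. The vector $w'$ sums to at most one at each machine, and to exactly one at machines serving a buffer in $I$. If $w_i=0$, then $w_i'\le\kappa\epsilon\le\delta$. Finally,
$$v':=\lambda'-R(\mu'w')=v+\kappa\epsilon\lambda-\epsilon Rr=v+\epsilon\xi.$$
In particular $v_i'=0$ for $i\notin I$. Fix $0<t<\min_{i\in I}\xi_i/\mu_i'$.

*Step 2: a tracking rule.* Give each nonempty buffer $b_i$ the allocation $w_i'$. At each nonempty machine, give the remaining capacity to one buffer that is $\succ$-maximal among its nonempty buffers.

This allocation lies in $N_\delta(x)$ on the set
$$G:=\{x:x_j\le\delta|x|\text{ for all }j\notin I\}.$$
Indeed, let $j\succ i$ and $x_j>0$. Then $b_i$ receives at most $w'_i$. If $j\in I$, then $w_i=0$ and so $w_i'\le\delta$. If $j\notin I$, then $x_j\le\delta|x|$.

*Step 3: the rule follows a straight line.* Let $X(\cdot)$ be the continuous time process under this rule, with rates $\lambda',\mu'$ and initial state $\lfloor m\xi\rfloor$. We claim that, as $m\to\infty$,
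$$\sup_{s\le t}|X(ms)/m-\xi-sv'|\to0\quad\text{in probability}.\tag{4}$$

The scaled cumulative allocations are uniformly Lipschitz, and the martingale part of the scaled state tends to zero. Thus the scaled processes are tight, and every limit $(\phi,T)$ is Lipschitz with
$$\phi(s)=\xi+s\lambda'-R(\mu'T(s))\ge0,\qquad\sum_{\sigma(i)=\sigma}T_i(s)\le s.$$
Moreover $\dot T_i\ge w_i'$ almost everywhere on $\{\phi_i>0\}$.

Put $D_i(s):=\mu_i'(T_i(s)-w_i's)$. Then $\phi(s)=\xi+sv'-RD(s)$, and $D_i$ is nondecreasing on intervals where $\phi_i>0$.

If $i\in I$, the choice of $t$ gives $\phi_i>0$ on $[0,t]$, so $D_i\ge0$. If $i\notin I$, then $\phi_i=(P^TD)_i-D_i$. Letting $s_0$ be the last zero of $\phi_i$ in $[0,s]$, we get
$$D_i(s)\ge D_i(s_0)=(P^TD(s_0))_i.$$
The vector $a_i:=\max_{s\le t}\max(-D_i(s),0)$ therefore satisfies $0\le a\le P^Ta$. Since $P^k\to0$, we have $a=0$. Thus $T_i(s)\ge w_i's$ for every $i$.

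For $i\in I$, the capacity constraint at $\sigma(i)$ now forces $D_i=0$. For $i\notin I$, nonnegativity of $\phi_i$ gives $D_i\le(P^TD)_i$. Hence $0\le D\le P^TD$, so $D=0$. This proves (4).

*Step 4: change of measure.* Construct the process from Poisson clocks for arrivals and potential services, with independent marks that determine routing and whether a potential service is real. The original and perturbed laws differ only in the clock rates, say $\nu$ and $\nu'$.

Under the perturbed law, the logarithm of its likelihood ratio against the original law on $[0,mt]$, divided by $m$, converges in probability to
$$t\sum_{\text{clocks}}\Big(\nu'\log\frac{\nu'}\nu-\nu'+\nu\Big)\le t\sum_{\text{clocks}}\frac{(\nu'-\nu)^2}{\nu}\le\kappa^2\epsilon^2t.$$
So for each $\eta>0$, the event that the supremum in (4) is at most $\eta$ has probability at least $\exp(-m\kappa^2\epsilon^2t-o(m))$ under the original rates. If $\eta$ is small and $m$ is large, the path on this event stays in $G\cap\{|x|>n\}$.

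Now concatenate three $\delta$-controls. The first tries to reach $\lfloor m\xi\rfloor$. The second uses the tracking rule until the state leaves $G$ or comes within $\eta m$ of $m(\xi+tv')$. The third is given by (2). We obtain
$$H(\lfloor m(\xi+tv')\rfloor)\ge H(\lfloor m\xi\rfloor)\exp\big(-m\kappa^2\epsilon^2t-K\eta m-o(m)\big).$$
Take logarithms and lower limits, and let $\eta\to0$. This gives (3). $\square$

Because $u$ is Lipschitz, an estimate along straight lines controls every fluid solution, however often its buffers empty and refill.

**Theorem 3** *If every policy in $\Pi$ has an exponential moment, then the fluid model is stable.*

**Proof.** Take $u$ from Theorem 1, and let $\theta:=\min_\Delta u>0$. Choose $0<\epsilon\le\delta/\kappa$ with $\kappa^2\epsilon\le\theta/2$, and put $\beta:=\epsilon\theta/2$.

Let $\xi$ and $v$ be as in Theorem 2, and put $s=t/(1+\epsilon t)$. By homogeneity, the left side of (3) equals $(1+\epsilon t)u(\xi+sv)$. Therefore
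$$u(\xi+sv)\le u(\xi)-s\big(\epsilon u(\xi)-\kappa^2\epsilon^2\big)\le u(\xi)-\beta s\tag{5}$$
for all small $s>0$. By homogeneity again, the inequality between the outer terms holds for every $\xi\ne0$.

Let $\phi$ be a fluid solution. At almost every $t>0$, both $\phi$ and $u\circ\phi$ are differentiable and (1) holds. At such a time, $\phi_i(t)=0$ implies $\dot\phi_i(t)=0$, because $\phi_i\ge0$. If $\phi(t)\ne0$, then (5) applies with $v=\dot\phi(t)$, and the Lipschitz property gives $(u\circ\phi)'(t)\le-\beta$. If $\phi(t)=0$, the derivative is zero.

Hence $\phi(t)=0$ for all $t\ge K|\phi(0)|/\beta$. $\square$

## 5 From the Fluid Model to the Network: A Smooth Lyapunov Function

For the opposite direction we need a Lyapunov function that can be expanded by Taylor's formula. Its drift must be negative for every allocation in $W(I(\xi))$, including those whose velocity points out of the orthant.

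**Theorem 4** *Suppose the fluid model is stable. Then there is a function $U$, positive and smooth on a neighborhood of $\mathbb R_+^L\setminus\{0\}$ and positively homogeneous of degree one, such that*
$$\nabla U(\xi)\cdot v(w)\le-1\quad\text{for all }\xi\in\mathbb R_+^L\setminus\{0\}\text{ and }w\in W(I(\xi)).\tag{6}$$

**Proof.** For small $\eta>0$, define
$$O_\eta:=\{y\in\mathbb R^L:y_i>-\eta|y|\text{ for all }i\},\qquad I_\eta(y):=\{i:y_i\ge\eta|y|\},$$
$$F_\eta(y):=\{v(w)+z:w\in W(I_\eta(y)),\ |z|\le\eta\}.$$
An *$\eta$-path* is a continuous path in $O_\eta$ with finitely many linear pieces, such that the velocity of each closed piece belongs to $F_\eta(y)$ for every $y$ on that piece. Let $T(y)$ be the supremum of the durations of $\eta$-paths starting at $y$.

We claim that for small $\eta$, no $\eta$-path starting at norm one keeps norm above $1/2$ throughout $[0,T_0]$. Otherwise take such paths $\phi^k$ with $\eta_k\to0$. A subsequence converges uniformly to a Lipschitz path $\phi$ in $\mathbb R_+^L$, with $|\phi(0)|=1$ and $|\phi|\ge1/2$.

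Given $t$, we have $I(\phi(t))\subset I_{\eta_k}(\phi^k(s))$ for all $s$ near $t$ and all large $k$. So the difference quotients of $\phi^k$ near $t$ lie within $\eta_k$ of the compact convex set $v(W(I(\phi(t))))$. Thus $\phi$ satisfies (1), contradicting stability.

Fix such an $\eta$. Scaling and repeated halving give $T(y)\le2T_0|y|$. The function $T$ is homogeneous of degree one. Also, $I_\eta(y')\subset I_\eta(y)$ for $y'$ near $y$, so each set $\{y\in O_\eta:v\in F_\eta(y)\}$ is open. It follows that $T>0$, and that small translates of an $\eta$-path are $\eta$-paths. Hence $T$ is lower semicontinuous, and in particular measurable.

Let $\ell(y):=\sum_iy_i$, and let $\psi$ be a smooth probability density supported in $\{|z|\le\eta'\}$, where $\eta'$ is small compared with $\eta$. Set
$$U(y):=\int T(y+\ell(y)z)\psi(z)\,dz=\ell(y)^{-L}\int T(z)\,\psi\Big(\frac{z-y}{\ell(y)}\Big)dz.$$
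This is positive, smooth and homogeneous on a conic neighborhood of $\Delta$.

Take $\xi\in\Delta$, $v\in v(W(I(\xi)))$ and $|z|\le\eta'$. If $\eta'$ is small enough, then $|\ell(v)z|\le\eta$, and every $y$ within $3\eta'$ of $\xi$ lies in $O_\eta$ and has $I_\eta(y)\subset I(\xi)$. So
$$s\mapsto\xi+sv+\ell(\xi+sv)z$$
is an $\eta$-path on a short interval that does not depend on $z$. Along it, $T$ falls by at least the elapsed time. Integrating over $z$ gives $U(\xi+sv)\le U(\xi)-s$, and (6) follows. $\square$

Put $U(0):=0$. Then $U$ is Lipschitz on the orthant and comparable to $|x|$, and its Hessian is $O(1/|x|)$.

**Theorem 5** *The following are equivalent.*

*(i) Every policy in $\Pi$ has an exponential moment.*

*(ii) Under every policy in $\Pi$, the uniformized chain is geometrically ergodic.*

*(iii) Every policy in $\Pi$ admits a Lipschitz function $f\ge0$ with $\mathcal L_{w(x)}f(x)\le-1$ outside a finite set.*

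*(iv) The fluid model is stable.*

*When they hold, there is a $\theta>0$ such that $\sum_x\pi(x)e^{\theta|x|}$ is bounded uniformly over the strict policies.*

**Proof.** Theorem 3 gives (i) ⇒ (iv).

Assume (iv), and fix a policy in $\Pi$. If $|x^k|\to\infty$, $x^k/|x^k|\to\xi$ and $w(x^k)\to w$, then $w\in W(I(\xi))$ by the definition of $\Pi$. Also
$$\mathcal L_wU(x)=\nabla U(x)\cdot v(w)+O(1/|x|).$$
By (6) and compactness, $\mathcal L_{w(x)}U(x)\le-1/2$ outside a finite set. So (iii) holds with $f=2U$.

Assume (iii). Since $f$ has bounded increments, a second order expansion, as in Hajek [26], gives $\mathcal L e^{\theta f}\le-(\theta/2)e^{\theta f}$ outside the finite set, for small $\theta$. This yields (ii) by [27, Theorem 15.0.1].

Assume (ii). The return time $\tau$ to the origin then has an exponential moment [27, Ch. 15]. Starting from the origin, $|x(k)|\le k$. Hence $\sum_x\pi(x)e^{\theta|x|}\le\pi(0)E_0[\tau e^{\theta\tau}]$, which is finite for small $\theta$. This is (i).

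Finally, the compactness argument above gives one finite set that serves for all $w\in N_0(x)$. So for small $\theta>0$, the function $Y:=e^{\theta U}$ satisfies
$$\mathcal L_wY(x)\le-(\theta/4)Y(x)+b\quad\text{for all }x\text{ and }w\in N_0(x).\tag{7}$$
Every strict policy thus has $\pi(Y)\le4b/\theta$, by [27, Theorem 14.3.7]. Since $U$ is comparable to $|x|$, the last assertion follows. $\square$

Two consequences are worth recording. First, (6) survives small changes in $\lambda,\mu,P$, with $-1/2$ in place of $-1$. So property (i) is an open condition on the parameters. Second, for two machines, deterministic routes and no priorities, the explicit fluid stability conditions of Dai and Vande Vate [8] are necessary and sufficient for (i).

## 6 The Performance and Drift LPs of Order $d$

For an integer $d\ge1$, let $\mathcal F_d$ be the finite dimensional space of functions on $\mathbb Z_+^L$ spanned by

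- the affine functions;
- the functions $(a\cdot x)_+^2$, for $a\in\mathbb Z^L$ with $\max_i|a_i|\le d$;
- the indicators of the states with $|x|\le d$.

The *quadratic part* of $f\in\mathcal F_d$ is $Q(\xi):=\lim_{m\to\infty}f(\lfloor m\xi\rfloor)/m^2$. It is a combination of functions of the second kind, so it has a Lipschitz gradient. Therefore
$$\mathcal L_wf(x)=\nabla Q(x)\cdot v(w)+O(1).\tag{8}$$
Call $f$ *copositive* if $Q\ge0$ on $\mathbb R_+^L$.

Given a cost vector $c\in\mathbb R^L$, the *Drift LP of order $d$* minimizes $J$ over $J\in\mathbb R$ and $f\in\mathcal F_d$, subject to
$$\mathcal L_wf(x)+c\cdot x\le J\quad\text{for all }x\in\mathbb Z_+^L\text{ and }w\in N_0(x).\tag{9}$$

This is a finite program. To see why, divide the state space into finitely many cells. Each state with $|x|\le d+1$ is a cell. Two other states share a cell if, for every $a$ as above, their values of $a\cdot x$ agree after clipping to $[-2d,2d]$.

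On each cell $\Gamma$, the sets $I(x)$ and $N_0(x)$ are constant. A transition changes $a\cdot x$ by at most $2d$, so $\mathcal L_wf$ is affine on $\Gamma$. Each cell is the set of integer points of a rational polyhedron, so its convex hull is a polyhedron [28]. This hull has finitely many vertices $y\in\Gamma$ and extreme directions $r\ge0$. Let $\partial_{\Gamma,r}\mathcal L_wf$ denote the slope of the affine function in direction $r$.

Then (9) is equivalent to the finite system
$$\mathcal L_wf(y)+c\cdot y\le J,\qquad\partial_{\Gamma,r}\mathcal L_wf+c\cdot r\le0,$$
taken over all cells, their vertices and extreme directions, and the 0–1 allocations allowed on them.

Its dual, the *Performance LP of order $d$*, has variables $z_{y,w}\ge0$ and $z_{\Gamma,r,w}\ge0$:
$$\text{Max }\ c\cdot\bar x,\qquad\text{where }\bar x:=\sum z_{y,w}\,y+\sum z_{\Gamma,r,w}\,r,$$
subject to $\sum z_{y,w}=1$ and, for each spanning function $f$ of $\mathcal F_d$,
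$$\sum z_{y,w}\,\mathcal L_wf(y)+\sum z_{\Gamma,r,w}\,\partial_{\Gamma,r}\mathcal L_wf=0.\tag{10}$$
Denote its value by $J_d(c)$. Lower bounds are obtained by replacing $c$ with $-c$. The space $\mathcal F_1$ contains every polynomial of degree two, so for a re-entrant line the program of order one already implies the constraints of the Performance LP of [1].

**Theorem 6** *If a strict policy has an invariant distribution with finite mean vector $\bar x$, then $\bar x$ is feasible for the Performance LP of every order. In particular $c\cdot\bar x\le J_d(c)$.*

**Proof.** Let $f\in\mathcal F_d$, and clip it to $[-M,M]$. The clipped function has zero mean drift in steady state. Its increments are bounded by $C(1+|x|)$ uniformly in $M$, so dominated convergence gives $E_\pi[\mathcal L_{w(x)}f(x)]=0$.

Write each $w(x)$ as a mixture of 0–1 allocations in $N_0(x)$. The conditional mean of the state, given its cell and the 0–1 allocation, lies in the convex hull of the cell. Expand this mean in vertices and extreme directions, and weight by the probability of the condition. The resulting variables satisfy all the constraints. $\square$

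We now show that this sequence of tests misses no network with a stable fluid model.

**Theorem 7** *Let $c=(1,\dots,1)$.*

*(i) The conditions of Theorem 5 hold if and only if, for some $d$, the Drift LP of order $d$ has a copositive feasible solution.*

*(ii) With no priorities, every feasible solution of every Drift LP is copositive. In this case the conditions of Theorem 5 hold if and only if, for some $d$, the Performance LP of order $d$ has a finite value.*

**Proof.** *Constructing a solution.* We first show that combinations of the functions $(a\cdot x)_+^2$, with $a\in\mathbb Z^L$, approximate any smooth function on $\Delta$ in the $C^1$ norm. Polynomials do so. On $\Delta$, every polynomial agrees with a homogeneous one, hence with a combination of powers $(a\cdot x)^k$.

On a bounded interval, $s^k$ is a $C^1$ limit of combinations of functions $(s-q)_+^2$ with rational $q$. Indeed, approximate its second derivative by a step function, and use three knots to the left of the interval to supply any quadratic polynomial. Finally, on $\Delta$ we have $a\cdot x-q=\sum_i(a_i-q)x_i$, and denominators can be cleared.

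Suppose the fluid model is stable. By (6), a multiple $V$ of $U^2$ satisfies $\nabla V(\xi)\cdot v(w)\le-3|\xi|$ for $w\in W(I(\xi))$. Approximate $V$ on $\Delta$ by a combination $V_0$ as above. Both functions are homogeneous of degree two, so by Euler's identity their full gradients are close on $\Delta$.

We may therefore take $V_0>0$ on $\Delta$ and $\nabla V_0(\xi)\cdot v(w)\le-2|\xi|$. By (8),
$$\mathcal L_wV_0(x)\le-2|x|+b\quad\text{for all }x\text{ and }w\in N_0(x).\tag{11}$$
So $V_0$ is copositive and feasible for all large $d$.

*Using a solution.* Let $f$ be feasible, with quadratic part $Q$. Fix $\xi\ne0$ and a vertex $w$ of $W(I(\xi))$. For large $m$, the state $x=\lfloor m\xi\rfloor+w$ has $I(x)=I(\xi)\cup I(w)$. Since $w$ serves at most one buffer at each machine, $w\in N_0(x)$. Divide (9) by $m$ and use (8). By convexity in $w$,
$$\nabla Q(\xi)\cdot v(w)\le-|\xi|\quad\text{for all }w\in W(I(\xi)).$$
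Thus $\frac d{dt}Q(\phi(t))\le-|\phi(t)|$ along every fluid solution.

If $f$ is copositive, then $0\le Q(\xi)\le C|\xi|^2$. It follows that $Q(\phi(t))$, and then $\phi(t)$, vanishes for $t\ge2C|\phi(0)|$. This proves (i).

*No priorities.* Since $Q$ decreases along fluid solutions and $Q(0)=0$, copositivity follows if from each $\xi$ some solution reaches the origin.

Let $\rho:=\max_\sigma\rho_\sigma$. Take a non-idling policy that gives each nonempty $b_i$ at least $\gamma_i/(\rho\mu_i)$, and let $\phi$ be a fluid limit starting at $\xi$. Put $Z:=R^{-1}\phi$ and $m(t):=\max_iZ_i(t)/\gamma_i$. Almost everywhere on $\{\phi_i>0\}$ we have $\dot Z_i/\gamma_i\le1-1/\rho$.

If $m(t)>0$, some maximizing index has $\phi_i(t)>0$. Otherwise every maximizer satisfies
$$m\gamma_i=Z_i=\sum_jp_{ji}Z_j\le m\sum_jp_{ji}\gamma_j=m(\gamma_i-\lambda_i).$$
Then $\lambda_i=0$, and every $j$ with $p_{ji}>0$ is also a maximizer. The set of maximizers would receive no traffic, contrary to $\gamma>0$.

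So $\dot m\le1-1/\rho<0$ almost everywhere on $\{m>0\}$, and $\phi$ reaches the origin. Hence every feasible $f$ is copositive.

If a Performance LP has a finite value, its dual is feasible, and (i) gives stability. Conversely, under the conditions of Theorem 5, the Performance LP is feasible by Theorem 6, and for large $d$ it is bounded by (11) and weak duality. $\square$

## 7 Convergence of the Performance Bounds

Under the conditions of Theorem 5, let $J(c)$ be the supremum of the steady state mean of $c\cdot x$ over all strict policies. With no priorities, $J(c)$ and $-J(-c)$ are the worst and best costs among stationary non-idling policies. With a total order at each machine, both equal the cost of the buffer priority policy.

**Theorem 8** *Suppose the fluid model is stable. There are $C,d_0<\infty$ and $\beta>0$, depending on the network, such that*
$$0\le J_d(c)-J(c)\le Ce^{-\beta d}\quad\text{whenever }d\ge d_0\text{ and }\max_i|c_i|\le1.$$

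**Proof.** The left inequality is Theorem 6. All constants below are uniform in $c$. Fix one $b$ that serves in both (7) and (11), and write $J=J(c)$. By (11), $|J|\le b/2$.

Let $\tau:=\min\{k\ge1:x(k)=0\}$. By Section 2.1, the mean number of visits to a fixed finite set before $\tau$ is bounded uniformly over initial states and $0$-controls. Together with (11), this gives
$$E_x\sum_{k<\tau}(1+|x(k)|)\le C(1+|x|^2)$$
for every $0$-control. Hence
$$h(x):=\sup_{0\text{-controls}}E_x\sum_{k<\tau}\big(c\cdot x(k)-J\big)$$
satisfies $|h(x)|\le C(1+|x|^2)$. Conditioning on the first step, with transition probabilities $p_w$, gives
$$h(x)=\max_{w\in N_0(x)}\Big[c\cdot x-J+\sum_{y\ne0}p_w(x,y)h(y)\Big].$$

Choose a policy attaining these maxima, and iterate the equation. The remainder $E_x[h(x(k));\tau>k]$ tends to zero, since $\tau<\infty$ almost surely and (7) gives uniform integrability. So this policy attains $h$. If $\bar x$ is its mean vector, the cycle formula gives
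$$h(0)=E_0[\tau]\,(c\cdot\bar x-J)\le0.$$
Now reset $h(0):=0$. Then $\mathcal L_wh(x)+c\cdot x\le J$ for all $x$ and all $w\in N_0(x)$.

Choose $M$ so that $V_0+M>h+Y$ on $\{|x|\le2b\}$. For $0<\epsilon\le1$, put
$$f_1:=h+\epsilon Y,\qquad f_2:=V_0+M,\qquad f:=\min(f_1,f_2).$$
By (7), $\mathcal L_wf_1+c\cdot x\le J+\epsilon b$ everywhere. Where $f=f_2$ we have $|x|>2b$, so (11) gives $\mathcal L_wf_2+c\cdot x\le b-|x|\le J$. At any state, the drift of $f$ is at most the drift of the function attaining the minimum. Thus $f$ satisfies (9) with $J+\epsilon b$ in place of $J$.

Choose $\beta>0$ with $Y(x)\ge e^{2\beta|x|}$, and then $C_1$ with $V_0+M-h\le C_1e^{\beta|x|}$. Take $\epsilon:=C_1e^{-\beta d}$, with $d$ so large that $\epsilon\le1$ and $V_0\in\mathcal F_d$. Then $f=f_2$ on $\{|x|>d\}$, so $f\in\mathcal F_d$. Weak duality gives $J_d(c)\le J+bC_1e^{-\beta d}$. $\square$

## 8 Stability Without Exponential Moments: A Three Machine Re-Entrant Line

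We now show that Theorem 3 fails if the exponential moment is weakened to moments of all orders.

Consider a re-entrant line whose buffers $b_1,\dots,b_5$ are visited in that order and are served by machines $1,2,3,3,1$. There are no priorities, and
$$\lambda_1=1,\qquad(\mu_1,\dots,\mu_5)=(6,2,2,6,2).\tag{12}$$
The loads are $2/3$, $1/2$ and $2/3$. This is the layout of Lu and Kumar [29] with one extra machine, which is exactly as fast as the buffer it feeds. We leave the rates unnormalized, which only multiplies $\mathcal L_w$ by a constant.

In the fluid model, machine 2 can keep machine 3 fully occupied at $b_3$, and so block $b_4$. In the stochastic network, $x_3$ then behaves like a symmetric random walk. One expects a blocking period of length $n$ to leak about $\sqrt n$ parts through $b_4$. The proof below turns this into a drift inequality that holds for every non-idling allocation.

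**Theorem 9** *For the line (12), the following hold.*

*(i) The fluid model has a nonzero periodic solution, and so is not stable.*

*(ii) Under every stationary non-idling policy, the origin is reached in finite mean time from every state. There are $\theta_0>0$ and $b<\infty$ such that every such policy satisfies*
$$\sum_x\pi(x)\exp\big(\theta_0\sqrt{|x|}\big)\le b.$$

*(iii) Some stationary non-idling policy has no exponential moment. For $c=(1,\dots,1)$, the Performance LP of every order is unbounded.*

**Proof.** For (i), start at $(1,0,0,0,0)$ and repeat the following four phases.

| Allocation | Velocity | Duration | Final state |
|---|---|---|---|
| $(1,1,1,0,0)$ | $(-5,4,0,2,0)$ | $1/5$ | $(0,4/5,0,2/5,0)$ |
| $(1/6,1,1,0,0)$ | $(0,-1,0,2,0)$ | $4/5$ | $(0,0,0,2,0)$ |
| $(0,0,0,1,1)$ | $(1,0,0,-6,4)$ | $1/3$ | $(1/3,0,0,0,4/3)$ |
| $(0,0,0,0,1)$ | $(1,0,0,0,-2)$ | $2/3$ | $(1,0,0,0,0)$ |

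Only empty machines have unused capacity, so this is a fluid solution.

Part (iii) follows from (i), (ii), and Theorems 3, 6 and 7. It remains to prove (ii).

Since $\mathcal L=\mathcal L_w$ is affine in $w$, it suffices to prove drift inequalities for 0–1 non-idling allocations. All estimates below are uniform over these allocations, and are asserted for large $|x|$. Expressions undefined at the origin are set to zero there.

*Step 1: two linear functions.* Let $Z_k:=x_1+\dots+x_k$, so that $\mathcal LZ_k=1-\mu_kw_k$. In the manner of Dai and Weiss [30], define
$$A:=Z_1+Z_3+2Z_5,\qquad B:=2Z_3+Z_4+Z_5.$$
Then $B-A=x_2+x_3-x_5$.

Let $\iota_1:=1-w_1-w_5$ and $\iota_3:=1-w_3-w_4$. These are the indicators that machines 1 and 3 are empty. Put
$$\ell_A:=1-w_5+w_3,\qquad\ell_B:=1-w_3+w_5.$$
These are nonnegative integers with sum 2. Direct calculation gives
$$\mathcal LA=-2\ell_A+6\iota_1,\qquad\mathcal LB=-2\ell_B+6\iota_3.\tag{13}$$

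*Step 2: idleness of machine 3.* Let $y:=4x_3+x_4$. Then $\mathcal Ly=8w_2-6w_3-6w_4$, which is at least 2 when $x_2>0$. Fix $\alpha>0$ so small that $\mathcal Le^{-\alpha y}\le-\alpha e^{-\alpha y}$ whenever $x_2>0$.

Put $G:=(6/\alpha)e^{-\alpha y}$. Since $\iota_3\le e^{-\alpha y}$,
$$\mathcal LG+6\iota_3\le Ce^{-\alpha y}\,1(x_2=0).\tag{14}$$

*Step 3: the leak.* Let $M:=2Z_3+Z_5$, so that $|x|\le M\le3|x|$. Define
$$F(x):=\Phi(x_3,M),\qquad\Phi(s,m):=\sqrt m\,\big(1-e^{-s/\sqrt m}\big).$$
Then $0\le F\le x_3$. With $q=s/\sqrt m$,
$$\Phi_s=e^{-q},\qquad\Phi_{ss}=-\frac{e^{-q}}{\sqrt m},\qquad\Phi_m=\frac{1-(1+q)e^{-q}}{2\sqrt m}.$$
The derivatives $\Phi_{sss}$, $\Phi_{sm}$ and $\Phi_{mm}$ are $O(1/m)$, uniformly in $s\ge0$. In particular, $F$ has bounded increments.

Suppose $\ell_B=0$, that is, $w_3=1$ and $w_5=0$. Then $\mathcal LM=-1$. Also $x_3$ falls at rate 2 and rises at rate at most 2. Since $\Phi$ is increasing in $s$,
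$$\mathcal LF\le2\Phi_{ss}-\Phi_m+O(1/M)=-\frac{1+(3-q)e^{-q}}{2\sqrt M}+O(1/M).$$
Now $(3-q)e^{-q}\ge-e^{-4}$, and $(1-e^{-4})/(2\sqrt3)>1/4$. If instead $\ell_B\ge1$, we use only that $\mathcal LF$ is bounded. In all cases, for a constant $C_2\ge1$,
$$\mathcal LF\le-\frac1{4\sqrt{|x|}}+C_2\ell_B.\tag{15}$$

Concavity of the square root gives $\mathcal L\sqrt{|x|}\le(1-2w_5)/(2\sqrt{|x|})$, and hence
$$\mathcal L\sqrt{|x|}\le\min\Big\{\frac1{2\sqrt{|x|}},\ \ell_A-\frac1{2\sqrt{|x|}}\Big\}.\tag{16}$$

*Step 4: corrected functions.* Put $\eta:=1/C_2$, and define
$$\tilde A:=A+\frac{x_1-x_4}{|x|^{3/4}}+\frac\eta4\sqrt{|x|},\qquad\tilde B:=B+G+\eta F+\frac\eta4\sqrt{|x|}.$$
Both have bounded increments. The middle term of $\tilde A$ has increments $O(|x|^{-3/4})$. By (13)–(16),
$$\mathcal L\tilde A\le-\ell_A-\frac\eta{8\sqrt{|x|}}+6\iota_1+O(|x|^{-3/4}),\tag{17}$$
$$\mathcal L\tilde B\le-\ell_B-\frac\eta{8\sqrt{|x|}}+Ce^{-\alpha y}\,1(x_2=0).\tag{18}$$

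*Step 5: a smoothed maximum.* For $0<\theta\le\min(1,\alpha/2)$, let
$$V:=\frac1\theta\log\big(e^{\theta\tilde A}+e^{\theta\tilde B}\big),\qquad p_A:=e^{\theta(\tilde A-V)},\qquad p_B:=1-p_A.$$
The second derivative of $t\mapsto\log(p_A+p_Be^t)$ is at most $p_Ap_Be^{|t|}$. Since $\tilde A$ and $\tilde B$ have bounded increments,
$$\mathcal LV\le p_A\mathcal L\tilde A+p_B\mathcal L\tilde B+C_3\theta\,p_Ap_B,$$
with $C_3$ independent of $\theta$. Fix $\theta$ with $C_3\theta\le2$. Since $\ell_A+\ell_B=2$, we have
$$p_A\ell_A+p_B\ell_B\ge2\min(p_A,p_B)\ge2p_Ap_B.$$
Therefore (17) and (18) give
$$\mathcal LV\le-\frac\eta{8\sqrt{|x|}}+O(|x|^{-3/4})+6p_A\iota_1+Cp_Be^{-\alpha y}\,1(x_2=0).\tag{19}$$

To bound the last two terms, put $\omega:=|x|^{-3/4}\le1$, and note that
$$\tilde B-\tilde A=x_2+x_3-x_5+G+\eta F-\omega x_1+\omega x_4.$$
If $\iota_1=1$, then $x_1=x_5=0$, so $\tilde B-\tilde A\ge\omega|x|$. Hence $p_A\le\exp(-\theta|x|^{1/4})$.

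If $x_2=0$, then $\tilde B-\tilde A\le6/\alpha+2x_3+x_4-x_5-\omega x_1$. Also $\alpha y\ge\theta(8x_3+2x_4)$. Hence
$$p_Be^{-\alpha y}\le C\exp\big(-\theta(\omega x_1+x_3+x_4+x_5)\big)\le C\exp(-\theta|x|^{1/4}).$$

So (19) yields, outside one finite set and for every non-idling allocation,
$$\mathcal L_wV(x)\le-\frac\eta{10\sqrt{|x|}}.\tag{20}$$

*Step 6: the moment bound.* The function $V$ has bounded increments, and $|x|\le V\le C(1+|x|)$. Thus $\sqrt V$ has increments $O(|x|^{-1/2})$. By (20) and concavity, $\mathcal L\sqrt V\le-c_1/|x|$ for some $c_1>0$. For $0<\theta_1\le1$, a second order expansion gives
$$\mathcal Le^{\theta_1\sqrt V}\le\frac{-c_1\theta_1+C\theta_1^2}{|x|}\,e^{\theta_1\sqrt V}.$$
Choose $\theta_1$ so that the numerator is negative, and put $\theta_0:=\theta_1/2$. For a suitable constant $b$,
$$\mathcal L_we^{\theta_1\sqrt V}(x)\le-e^{\theta_0\sqrt{|x|}}+b$$
at every state and for every non-idling allocation. Foster's criterion and [27, Theorem 14.3.7] now give (ii). $\square$

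## 9 Concluding Remarks

For the class of all stationary non-idling policies in a Markovian network, the fluid model and the linear programs test exactly the existence of exponential moments. The strong conclusion that Kumar and Meyn [1] drew from a bounded Performance LP thus has a converse, once squares of positive parts of linear forms are admitted as test functions. In particular, whenever Lipschitz Foster functions, such as piecewise linear ones, establish the stability of all these policies, one of the programs of Section 6 does so too. Theorem 9 shows that uniformly bounded mean performance is a strictly weaker property.

Three limitations remain. We give no bound on the first order $d$ at which the programs succeed. With priorities, the converse concerns the class $\Pi$; we do not claim that an exponential moment for the single strict priority policy implies fluid stability. Finally, the converse uses the Markovian structure, both to change the rates and to add or remove individual parts. It would be of interest to know for which other interarrival and service distributions it remains true.
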